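# The price of the Sobolev penalty at sharp edges: exact worst-case rates for logistic regression with bounded image covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Zhang proposed fitting logistic regression with image covariates by combining an $L_1$ penalty with a squared Sobolev norm. This paper determines how well that estimator predicts when the coefficient image has sharp edges, and how much another penalty can gain. The model is well specified, the coefficient image is bounded and has bounded total variation, and the covariates are only assumed to have bounded pixels. On dyadic square grids with at least as many pixels as observations $n$, the worst-case excess logistic risk of the best-tuned estimator has exact order $n^{-4/7}$. The lower bound holds for all tuning parameters at once, and for every binary coefficient image whose foreground fills between one and three quarters of the frame. The best quadratic penalty fixed in advance improves the order to exactly $n^{-3/5}$. Total variation improves it to $n^{-2/3}$, which is minimax. The worst-case excess misclassification errors have the order of the square roots of these rates.

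## Introduction

Logistic regression is a standard tool for predicting a label from an image. An image often has more pixels than there are observations, so the fit is regularized, commonly by an $L_1$ term plus a quadratic term. [2] introduced the elastic net. [3] proved oracle inequalities for general quadratic terms under conditions of restricted eigenvalue type. [4] applied graph Laplacian terms to brain images.

An and Zhang [1] took the quadratic term to be the squared Sobolev norm of the coefficient image, with the aim of capturing shapes and edges. Their estimator predicted better than the lasso and the fused lasso in simulations. Their theorem bounds the $L_1$ estimation error under a stability condition on the covariance. The bound is essentially proportional to the number of nonzero coefficients and does not improve with spatial regularity. They suggested total variation as a possible improvement.

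Edges are well understood in denoising. [5] showed that linear smoothers are suboptimal for functions of bounded variation, [6] extended this to grids, and [7] obtained nearly optimal rates for total variation denoising. For functional covariates, [8] and [9] found optimal prediction rates for smooth slopes in terms of eigenvalue decay. [10] bounded the risk of total variation regression on images under distributional assumptions on the covariates. [11] proved slow-rate lower bounds for coordinate-separable penalties. These results do not determine the rate of the estimator in [1]. That estimator is nonlinear, its penalty is not separable, and its target has jumps.

In this paper, we keep the bounded-pixel assumption of [1], drop the condition on the covariance, and study prediction for bounded coefficient images of bounded variation. With at least $n$ pixels, we obtain upper and lower bounds that match up to constants. The exponents are $4/7$ for the Sobolev penalty, $3/5$ for the best fixed quadratic penalty, and $2/3$ for total variation. All three improve on the familiar slow exponent $1/2$, which we include for comparison. To our knowledge, these distribution-free rates are new.

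The lower bounds come from a single construction. Every accurate image is beaten in empirical loss by another image that is no larger in either penalty, so no tuning can select it. This Pareto viewpoint was used for noiseless recovery in [12]. The two parts of the construction resemble the noise barrier and the large signal bias of [13]. The treatment of general quadratic forms adapts the quadratic hull idea of [14].

The next section gives the model, the estimators and the theorems. Two examples and a conclusion follow. The theorems are proved in the Appendix.

## Methodology

### Model setup

An image is a real array on a $p\times p$ grid, where $p$ is a power of two. Put $N=p^2$ and
$$\langle x,f\rangle=N^{-1}\sum_j x_jf_j,\qquad \|f\|_r=\Big(N^{-1}\sum_j|f_j|^r\Big)^{1/r}.$$
The ordinary Euclidean norm of a vector is written $|\cdot|$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y\in\{-1,+1\}$ and
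$$P(Y=+1\mid X)=1/(1+e^{-\langle X,f^*\rangle}).$$
This is the model of [1] with coefficient image $f^*/N$. The law of $X$ is called the *design*.

Let $\ell(t)=\log(1+e^{-t})$, $L_n(f)=n^{-1}\sum_i\ell(Y_i\langle X_i,f\rangle)$ and $L(f)=EL_n(f)$. The excess logistic risk is $\mathcal E(f)=L(f)-L(f^*)$. Let $\Delta(f)$ be the misclassification probability of $\operatorname{sign}\langle X,f\rangle$ minus the Bayes error, with ties broken by a fair coin. Pinsker's inequality gives the well-known relation [15]
$$\Delta(f)\le\sqrt{2\mathcal E(f)}.\tag{1}$$

### Estimation

Let $(Df)_e$ be the difference of $f$ across an edge $e$ joining two adjacent pixels. The Sobolev norm and the total variation are
$$S(f)=\Big(\sum_e(Df)_e^2\Big)^{1/2},\qquad T(f)=p^{-1}\sum_e|(Df)_e|.$$
For a seminorm $R$ and $\nu\in\{1,2\}$, let $\hat f$ be any minimizer of
$$L_n(f)+\lambda_1R(f)^\nu+\lambda_2\|f\|_1.\tag{2}$$
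The choice $R=S$, $\nu=2$ is the estimator of [1], with $\lambda_1$ rescaled.

For a power of two $M\le p$, divide the grid into $M^2$ equal square *blocks*. Let $\Pi_Mf$ replace $f$ by its average on each block. Table 1 lists four choices of penalty.

**Table 1. Penalties, rate exponents and tuning ratios.**

| Method | $R(f)^\nu$ | $\alpha$ | $\lambda_1/\lambda_2$ |
|---|---|---|---|
| Elastic net | $\lVert f\rVert_2^2$ | $1/2$ | $1$ |
| Sobolev | $S(f)^2$ | $4/7$ | $n^{-2/7}$ |
| Block Laplacian | $\lVert f-\Pi_Mf\rVert_2^2$ | $3/5$ | $M$ |
| Total variation | $T(f)$ | $2/3$ | $1$ |

In the third row, $M$ is the largest power of two not exceeding $\min(p,n^{1/5})$. That penalty is proportional to the sum of squared differences over all pairs of pixels sharing a block.

### Theoretical properties

Fix $V\ge5$. We use two assumptions.

**Assumption 1.** $\|X\|_\infty\le1$ almost surely.

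**Assumption 2.** $\|f^*\|_\infty\le1$ and $T(f^*)\le V$.

Assumption 1 is that of [1] with unit bound. Assumption 2 implies their $L_1$ bound and permits jumps along curves of bounded total length. A *shape* is a $\{0,1\}$-valued image $f$ with $1/4\le\|f\|_1\le3/4$.

**Theorem 1.** *There are constants $A_V,C_V$, depending only on $V$, with the following property. Take any row of Table 1, with $\lambda_2=A_Vn^{-\alpha}$ and the listed ratio $\lambda_1/\lambda_2$. Under Assumptions 1 and 2, for all $n$ and $p$,*
$$E\,\mathcal E(\hat f)\le C_Vn^{-\alpha},\qquad E\,\Delta(\hat f)\le C_Vn^{-\alpha/2}.$$

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $p^2\ge n$. In each case below there is a design satisfying Assumption 1 under which, with probability at least $3/4$, every minimizer of (2), for every $\lambda_1,\lambda_2\ge0$, satisfies*
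$$\Delta(\hat f)\ge cn^{-\alpha/2},\qquad \mathcal E(\hat f)\ge c^2n^{-\alpha}/2.$$

*(a) $R=S$, $f^*$ is any shape, and $\alpha=4/7$.*

*(b) $R^2$ is any positive semidefinite quadratic form, $f^*$ is a suitable shape with $T(f^*)\le5$, and $\alpha=3/5$.*

*(c) $R$ is any seminorm, $f^*$ is a suitable shape with $T(f^*)\le5$, and $\alpha=2/3$.*

*(d) $R=\|\cdot\|_2$, $f^*$ is any shape, and $\alpha=1/2$.*

*(e) $R(f)=p^{-1}\sum_{j<N}|f_{j+1}-f_j|$ is the fused penalty on the column-stacked image, $f^*$ is the indicator of the upper half of the grid, and $\alpha=1/2$.*

In (b) and (c), $R$ may depend on $n$ and $p$, but it is chosen before the shape and the design.

**Theorem 3.** *Let $n\ge8$ and $p^2\ge n$. There is a design satisfying Assumption 1 such that every learning rule has expected excess misclassification error at least $cn^{-1/3}$ for some $f^*$ satisfying Assumption 2. Here $c>0$ is absolute. Hence every estimator has $E\,\mathcal E(\hat f)\ge c^2n^{-2/3}/2$ for some such $f^*$.*

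Thus every exponent in Table 1 is exact when $p^2\ge n$. The Sobolev rate is exact separately for each shape with $T(f^*)\le V$. No higher-order Sobolev norm, kernel norm or fixed graph Laplacian improves on the rate of the block Laplacian. No method improves on the rate of total variation over the whole class.

### The selection of tuning parameters

Theorem 2 holds on one event for all tuning parameters. It therefore covers validation, cross validation, and an oracle who knows $f^*$. The choices in Theorem 1 require no knowledge of the design. In the last three rows of Table 1, $\lambda_2$ is polynomially smaller than the usual level $n^{-1/2}$. Example 2 shows that a deterministic $\lambda_2$ must be this small to attain the stated logistic risk.

## Examples

**Example 1.** Let $f^*$ be the indicator of the upper half of the grid, and let $p^2\ge n$. The lasso and the fused lasso have worst-case excess misclassification error at least of order $n^{-1/4}$. The Sobolev estimator has order $n^{-2/7}$. This is a worst-case counterpart of the advantage observed in [1]. On the design of Theorem 2(a), total variation still has error $O(n^{-1/3})$, so the difficulty of that design comes from the penalty.

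The exponent $2/7$ can be read off the proof. Some covariates test whether the fitted edge is accurate to width $h$, and passing this test costs $S^2\gtrsim1/h$. The other covariates contain uninformative textures on $m\asymp nh^2$ blocks. Fitting the noise in these textures lowers the empirical loss by more, and costs only $S^2\lesssim h^2m^2$. The noise is the cheaper of the two when $n^2h^7$ is small.

**Example 2.** Let $f^*$ be a shape, let $n\ge4$, and fix $\lambda_2\ge4/n$. Put $t=\min(\sqrt{\lambda_2},1)$ and $X=tf^*$. By Chebyshev's inequality, the label mean satisfies $|\bar Y|\le t/2+2/\sqrt n\le3t/2$ with probability at least $3/4$. On that event, convexity gives
$$L_n(f)\ge\log2-\tfrac34t^2\|f\|_1.$$
So $\hat f=0$ for every $R$ and $\lambda_1$. By Pinsker's inequality, $\mathcal E(0)\ge\frac12\tanh^2(t/8)$, which has order $\min(\lambda_2,1)$. The theorem in [1] requires $\lambda_2\gtrsim\sqrt{\log n/n}$, so its tuning cannot attain the risk $n^{-4/7}$.

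## Conclusion

For bounded covariates and bounded coefficient images of bounded variation, with at least $n$ pixels, the Sobolev penalty raises the worst-case exponent from $1/2$ to $4/7$. Another fixed quadratic penalty can raise it to $3/5$ and no further. Total variation reaches the limit $2/3$.

These are worst-case statements about prediction. The hard designs depend on $n$ and have small log-odds, as is usual for classification lower bounds without a margin condition. A particular population of images may allow faster rates. Theorem 2 does not cover penalties whose form is learned from the covariates, and the constants have not been optimized.

## Appendix: Proofs of the theorems

We first list four standard facts without proof; see [16] for (a), [17] for (b) and (c), and [18] for (d). Below, $\gamma_1,\dots,\gamma_n$ are independent standard normal variables, $\mathbb P_n$ is the empirical measure of an i.i.d. sample $Z_1,\dots,Z_n$, and function classes are separable.

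**Lemma 1.** *(a) If $\phi(z,\cdot)$ is $\Lambda$-Lipschitz and $\phi(z,0)=0$, then*
$$E\sup_u|(\mathbb P_n-\mathbb P)\phi(Z,u(Z))|\le C\Lambda\,E\sup_u\Big|n^{-1}\sum_i\gamma_iu(Z_i)\Big|.$$

*(b) Suppose $|u|\le b$ and $\mathbb Pu^2\le v$ throughout a class, and let $\Xi=\sup_u|(\mathbb P_n-\mathbb P)u|$. Then $\Xi\le2E\Xi+C(\sqrt{vt/n}+bt/n)$ with probability at least $1-e^{-t}$.*

*(c) If $F_1,\dots,F_K$ are $\Lambda$-Lipschitz functions of $\gamma$, then $E\max_kF_k\le\max_kEF_k+\Lambda\sqrt{2\log K}$.*

*(d) An $n\times m$ matrix of independent fair signs, with $m\le n$, has squared operator norm at most $C_0n$ with probability at least $1-2e^{-n}$.*

*The constants $C$ and $C_0\ge1$ are absolute.*

Next define the seminorm
$$J_M(f)=M^{-1}\sum_Q\|(f-\Pi_Mf)1_Q\|_2,$$
where $Q$ runs over the blocks.

**Lemma 2.** *(a) We have $\|f-\Pi_Mf\|_1\le J_M(f)\le\|f-\Pi_Mf\|_2$ and $J_M(f)\le T(f)/M\le\sqrt2\,S(f)/M$.*

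*(b) Under Assumption 2, for $0<h\le1$ there is $f_0$ with $\|f_0\|_\infty\le1$, $\|f_0-f^*\|_1\le4Vh$ and $S(f_0)^2\le8V/h$.*

*(c) If $f^*$ is a shape and $\|f-f^*\|_1\le h\le1/24$, then $S(f)^2\ge c\min(1/h,p)$ for an absolute $c>0$.*

**Proof.** We use a weak form of the grid isoperimetric inequality [19]: a subset of a square grid with $a\ge1$ pixels, at most half the total, has at least $\sqrt a$ boundary edges inside the grid. Otherwise fewer than $\sqrt a$ rows and fewer than $\sqrt a$ columns meet both the subset and its complement. The remaining rows and columns cross one another, so they all lie on one side. The other side then has fewer than $a$ pixels, a contradiction.

(a) On a block, write $f$ minus its median as an integral of signed indicators of level sets, each containing at most half the block. Minkowski's inequality and isoperimetry give
$$\|(f-\Pi_Mf)1_Q\|_2\le p^{-1}\sum_{e\subset Q}|(Df)_e|.$$
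Summing gives $J_M\le T/M$. The other inequalities follow from Cauchy–Schwarz.

(b) Extend $f^*$ by even reflection to a $2p$-periodic array. Its absolute edge differences sum to at most $4pV$ over a period. Put $k=\lceil hp\rceil$, and let $f_0$ be the average of its translates by $\{0,\dots,k-1\}^2$. Then
$$\|f_0-f^*\|_1\le4V(k-1)/p,\qquad |(Df_0)_e|\le2/k,\qquad\sum_e|(Df_0)_e|\le4pV.$$
The claim follows.

(c) Let $u$ be $f$ clipped to $[1/3,2/3]$. The set $\mathcal B=\{j:|f_j-f_j^*|\ge1/3\}$ has at most $3hN$ pixels. For $1/3<t<2/3$, both $\{f>t\}$ and its complement therefore have at least $N/8$ pixels. Integrating the isoperimetric inequality over $t$ gives $\sum_e|(Du)_e|\ge p/9$.

At most $12hN$ edges touch $\mathcal B$. On any other edge, $|(Du)_e|$ is $0$ or $1/3$, and so is at most $3(Df)_e^2$. Hence
$$p/9\le p\sqrt{12h}\,S(f)+3S(f)^2,$$
which proves (c). ∎

### Proof of Theorem 1

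**Lemma 3.** *For each $B\ge1$ there is $A\ge1$ with the following property. Let Assumption 1 hold, let $\|f^*\|_1\le1$ and $\rho>0$, and let $\Phi\ge0$ be finite and convex. Suppose that*

*(i) some $f_0$ has $\|f_0\|_1\le1$, $\|f_0-f^*\|_1^2\le B\rho$ and $\Phi(f_0)\le B\rho$;*

*(ii) $M^2\le n\rho/A$, and $J_M(f)\le a:=\sqrt n\,\rho/A$ whenever $\Phi(f)\le4B\rho$.*

*Then, with probability at least $1-e^{-n\rho/A}$, every minimizer of $L_n+\Phi+\rho\|\cdot\|_1$ has $\mathcal E(\hat f)\le4B\rho$.*

**Proof.** Constants $C$ in this proof depend only on $B$. We localize by convexity, as in [20]. Put $G=\mathcal E+\Phi+\rho\|\cdot\|_1$ and $\mathcal G=\{G\le4B\rho\}$. Since $\nabla L(f^*)=0$ and $\ell''\le1/4$, we have $G(f_0)\le3B\rho$. Let
$$\Xi=\sup_{f\in\mathcal G}|(L_n-L)(f)-(L_n-L)(f_0)|.$$
If $\hat f\notin\mathcal G$, the segment from $f_0$ to $\hat f$ contains a point where $G=4B\rho$. The empirical objective there is no larger than at $f_0$, so $\Xi\ge B\rho$. It suffices to show that $\Xi<B\rho$ with the stated probability.

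The function $\ell''$ is bounded away from zero on $[-4B,4B]$. Hence each $g\in\mathcal G-f_0$ satisfies
$$|\langle X,g\rangle|\le5B,\qquad E\langle X,g\rangle^2\le C\rho,\qquad J_M(g)\le2a.$$
Write $\mathbf Xg=(\langle X_i,g\rangle)_{i\le n}$. With suprema over these $g$, put
$$r=\sup_g|\mathbf Xg|/\sqrt n,\qquad\Gamma=E\sup_g|\gamma\cdot\mathbf Xg|/n.$$
Lemma 1(a) gives
$$E\Xi\le C\Gamma,\qquad Er^2\le C(\rho+\Gamma).\tag{3}$$

Condition on the covariates. Let $U$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $M^2$ vectors $\mathbf X1_Q$. Put $\zeta=n^{-1}\sum_i((I-U)\gamma)_iX_i$. Since $(I-U)\mathbf X\Pi_Mg=0$,
$$\gamma\cdot\mathbf Xg/n=(U\gamma)\cdot\mathbf Xg/n+\langle\zeta,g-\Pi_Mg\rangle.\tag{4}$$
We have $E|U\gamma|\le M$. Each pixel of $\zeta$ has variance at most $1/n$, so $E\|\zeta1_Q\|_2\le1/(M\sqrt n)$.

Group the images $g$ according to the integers
$$k_Q=\big\lceil M\|(g-\Pi_Mg)1_Q\|_2/(2a)\big\rceil.$$
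Their sum is at most $2M^2$, so there are at most $\binom{3M^2}{M^2}\le8^{M^2}$ groups. By (4), the expected supremum of $|\gamma\cdot\mathbf Xg|/n$ over one group is at most
$$\frac{rM}{\sqrt n}+\sum_Q\frac{2ak_Q}{M}\cdot\frac1{M\sqrt n}\le\frac{rM+4a}{\sqrt n}.$$
Each such supremum is $(r/\sqrt n)$-Lipschitz in $\gamma$. Lemma 1(c), followed by (3) and (ii), yields
$$\Gamma\le C(M\,Er+a)/\sqrt n\le C\sqrt{\rho(\rho+\Gamma)/A}+C\rho/A.$$
Thus $\Gamma\le C\rho/\sqrt A$. Lemma 1(b) with $t=n\rho/A$ now gives $\Xi\le C\rho/\sqrt A$ with the stated probability. This is less than $B\rho$ for large $A$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $B=16V^2$, $\rho=\lambda_2\ge n^{-\alpha}$ and $\Phi=\lambda_1R^\nu$. Let $M$ be the largest power of two not exceeding $\min(p,n^{(1-\alpha)/2})$.

For the Sobolev penalty, condition (i) follows from Lemma 2(b) with $h=n^{-2/7}$. In the other cases take $f_0=f^*$. For the block Laplacian this uses
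$$\|f^*-\Pi_Mf^*\|_2^2\le2\|f^*-\Pi_Mf^*\|_1\le2V/M.$$

We turn to (ii). If $M=p$, then $J_M=0$. Otherwise $M\ge n^{(1-\alpha)/2}/2$. For $\Phi(f)\le4B\rho$, Lemma 2(a) bounds $J_M(f)$ in the four cases by a constant depending on $V$ times
$$1,\qquad n^{1/7}/M,\qquad M^{-1/2},\qquad 1/M,$$
respectively. Each of these is at most $2n^{1/2-\alpha}$. So (ii) holds once $A_V\ge A$ is large enough.

The exceptional event has probability at most $e^{-n^{1/3}}$. Comparison with $f=0$ gives $\|\hat f\|_1\le1/\rho$, so always $\mathcal E(\hat f)\le\|\hat f-f^*\|_1\le2n$. This proves the bound on $E\,\mathcal E(\hat f)$. The bound on $E\,\Delta(\hat f)$ follows from (1) and Jensen's inequality. ∎

### Proof of Theorem 2

Fix a seminorm $R$, a shape $f^*$ and $h>0$, and put
$$R_h=R_h(f^*)=\min\{R(f):\|f-f^*\|_1\le h\}.$$
Let $w_1,\dots,w_m$ have disjoint supports, with $\|w_k\|_\infty\le1$ and $\langle w_k,f^*\rangle=0$. Write $Wf=(\langle w_k,f\rangle)_{k\le m}$, and note that $|Wf|\le\|f\|_1$. Call $\sigma\in\{-1,1\}^m$ *cheap* if some image $g$ satisfies
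$$R(g)\le R_h,\qquad\|g\|_1\le1/4,\qquad|Wg-h\sigma/\sqrt m|\le h/40.\tag{5}$$

**Lemma 4.** *There are absolute constants $A_1\ge576$ and $c_1>0$ with the following property. Suppose that $A_1\max(1,nh^2)\le m\le n$ and that at least nine tenths of the sign vectors are cheap. Then, under some design satisfying Assumption 1, the following event has probability at least $3/4$: for every $f$ with $\Delta(f)<c_1h$ there is $f'$ with*
$$L_n(f')<L_n(f),\qquad R(f')\le R(f),\qquad\|f'\|_1\le\|f\|_1.$$

**Proof.** The hypotheses imply $h\le1/24$.

*Step 1: the design.* We first find images $x_1,x_2$ with $\|x_j\|_\infty\le1$ and $\langle x_j,f^*\rangle=h$ such that, for all $f$,
$$R_h|\langle x_1,f\rangle|\le hR(f),\qquad\|f^*\|_1|\langle x_2,f\rangle|\le h\|f\|_1.\tag{6}$$
Take $x_2=hf^*/\|f^*\|_1$. If $R_h=0$, take $x_1=x_2$.

If $R_h>0$, the convex set $\{R\le R_h\}$ misses the open ball $\{\|f-f^*\|_1<h\}$. Indeed, shrinking a common point slightly would contradict the definition of $R_h$. Separation gives $x_0$ with $\|x_0\|_\infty=1$ and
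$$0\le\sup_{R(f)\le R_h}\langle x_0,f\rangle\le\langle x_0,f^*\rangle-h.$$
Then $x_1=hx_0/\langle x_0,f^*\rangle$ has the required properties.

Put $z_1=(2x_1-x_2)/3$, $z_2=(2x_2-x_1)/3$ and $\kappa=10^{-6}/C_0$. Let $X$ be one of the following three types, each with probability $1/3$:
$$z_1,\qquad z_2,\qquad\kappa(z_1+z_2)+\tfrac12\sum_k\epsilon_kw_k.$$
The $\epsilon_k$ are independent fair signs. Assumption 1 holds, and the true log-odds are $h/3$, $h/3$ and $2\kappa h/3$. Multiplying $X$ by an independent fair sign would balance the classes without changing the argument.

*Step 2: accurate images.* For an image $f$, put $s_j=\langle z_j,f\rangle$, $s=s_1+s_2$ and $v=Wf$. All true log-odds are at least $2\kappa h/3$, so
$$\Delta(f)\ge(\kappa h/8)\,P(\langle X,f\rangle\le0).$$
If $s_1\le0$ or $s_2\le0$, this probability is at least $1/3$. The Paley–Zygmund inequality and symmetry give $P(\epsilon\cdot v\le-|v|/2)\ge3/32$. So the probability is at least $1/32$ if $|v|>4\kappa s$.

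Set $c_1=\kappa/256$. Then $\Delta(f)<c_1h$ forces
$$s_1>0,\qquad s_2>0,\qquad|v|\le4\kappa s.\tag{7}$$
Since $x_1=2z_1+z_2$ and $x_2=z_1+2z_2$, we get $\langle x_j,f\rangle\ge s$. By (6),
$$R(f)\ge(s/h)R_h,\qquad\|f\|_1\ge s/(4h).\tag{8}$$

*Step 3: a good event.* Let $\psi(t)=\log\cosh(t/2)$, so that $\min(t^2,|t|)/10\le\psi(t)\le t^2/8$. Let $I_j$ index the observations of type $j$, and let $\epsilon^{(i)}$ be the sign vector of observation $i\in I_3$. For every $f$,
$$L_n(f)-\log2=-b_1s_1-b_2s_2-\xi\cdot v+n^{-1}\sum_i\psi(\langle X_i,f\rangle),\tag{9}$$
where
$$b_j=\frac1{2n}\Big(\sum_{i\in I_j}Y_i+\kappa\sum_{i\in I_3}Y_i\Big),\qquad\xi=\frac1{4n}\sum_{i\in I_3}Y_i\epsilon^{(i)}.$$
Put $\omega=\sqrt{m/n}\le1$ and $\sigma=\operatorname{sign}\xi$, breaking ties by fair coins. Consider the following events.

1. Each $I_j$ has at least $n/4$ elements.
2. $|b_1|,|b_2|\le\kappa\omega$.
3. $|\xi|\le\omega$.
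4. $\sigma\cdot\xi/\sqrt m\ge\omega/20$.
5. $\sigma$ is cheap.
6. $n^{-1}\sum_{i\in I_3}(\epsilon^{(i)}\cdot u)^2\le C_0|u|^2$ for all $u\in\mathbb R^m$.

Given the types and labels, the $\epsilon^{(i)}$ remain independent and uniform, because $Wf^*=0$. Thus $\sigma$ is uniform, and event 5 fails with probability at most $1/10$. Since $E|\xi|^2\le\omega^2/16$, event 3 fails with probability at most $1/16$.

The other four failure probabilities tend to zero as $A_1$ grows. For events 1 and 6, use $n\ge A_1$ with Chebyshev's inequality and Lemma 1(d). For event 2, use $Eb_j^2\le h^2+1/n\le2\omega^2/A_1$. For event 4, recall that a sum of $k$ fair signs has mean absolute value at least $\sqrt{k/3}$. Given types satisfying event 1, the variable $\sigma\cdot\xi/\sqrt m$ therefore has mean at least $\omega/14$ and variance at most $\omega^2/(16m)$.

Choose $A_1$ so that all six events hold together with probability at least $3/4$. Assume from now on that they hold.

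*Step 4: the competitor.* Take $g$ as in (5). Then $|Wg|\le2h$, and events 3 and 4 give $\xi\cdot Wg\ge h\omega/40$. Step 1 gives $|\langle x_j,g\rangle|\le h$, and hence $|\langle z_j,g\rangle|\le h$. By event 6,
$$n^{-1}\sum_i\langle X_i,g\rangle^2\le(2+2C_0)h^2.$$
Put $t_0=\omega/(160C_0)$. For $0<t\le t_0$, (9) gives
$$L_n(tg/h)-\log2\le-t\omega/40+2\kappa\omega t+C_0t^2\le-t\omega/160.\tag{10}$$

Now let $\Delta(f)<c_1h$. One of $s_1,s_2$ is at least $s/2$, so (7) and (9) give
$$L_n(f)-\log2\ge-5\kappa\omega s+\min(s^2,s)/160.\tag{11}$$
If $s\le t_0$, take $f'=sg/h$. Its loss is strictly smaller by (10) and (11), and its penalties are no larger by (5) and (8). If $s>t_0$, the right side of (11) is at least $s(t_0/160-5\kappa\omega)>0$. In that case take $f'=0$. ∎

**Proof of Theorem 2.** On the event of Lemma 4, no image with $\Delta(f)<c_1h$ minimizes (2), whatever the tuning. By (1), it suffices to verify the hypotheses of the lemma with $h=\eta n^{-\alpha/2}$, for a small absolute $\eta>0$. We choose $\eta$ first and then $n_0$. Constants $C$ below are absolute and do not depend on $\eta$.

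Let $M$ be the smallest power of two with $m:=M^2/2\ge A_1nh^2$. For large $n$,
$$nh^2\ge1,\qquad m\le4A_1nh^2\le n/2,\qquad4\le M\le p.$$
Since $\alpha\ge1/2$, we can also ensure that $h\sqrt m\le C\eta^2\le1/16$.

Partition the grid into $2m$ cells of equal size. The cells are the blocks, except in case (e). Pair the cells arbitrarily. Name the $k$th pair $Q_k,Q_k'$ so that $\langle1_{Q_k},f^*\rangle\le\langle1_{Q_k'},f^*\rangle$. Choose $\theta_k\in[0,1]$ so that
$$w_k=1_{Q_k}-\theta_k1_{Q_k'}$$
is orthogonal to $f^*$.

Suppose that the images $\varphi_k\ge0$ are supported in $Q_k$ and have a common norm $\|\varphi_k\|_1=\mu>0$. Define
$$g=\tau\sum_k\sigma_k\varphi_k,\qquad\tau=\frac h{\mu\sqrt m}.\tag{12}$$
Then $Wg=h\sigma/\sqrt m$ and $\|g\|_1=h\sqrt m\le1/16$. For this $g$, only the condition $R(g)\le R_h$ in (5) remains to be checked. When $\varphi_k=1_{Q_k}$, we have $\tau=2h\sqrt m\le1/8$.

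*(a)* Let $\varphi_k(j)$ be $M/p$ times the lattice distance from $j$ to $\mathbb Z^2\setminus Q_k$. Its average over $Q_k$ is at least $1/16$, so $\tau\le32h\sqrt m$. Every edge has $|(Dg)_e|\le2\tau M/p$. Hence
$$S(g)^2\le8\tau^2M^2\le Ch^2m^2\le Cn^2h^6=C\eta^7/h.$$
For large $n$ we have $p\ge\sqrt n\ge1/h$, so Lemma 2(c) gives $R_h^2\ge c/h$. For small $\eta$, every $\sigma$ is cheap.

*(b)* Let $\mathcal S$ be the finite set of shapes with $T\le5$. Choose $f^*\in\mathcal S$ to maximize $R_h(\cdot)$, and call the maximum $r$. For each $u\in\mathcal S$, fix an image $F(u)$ with
$$\|F(u)-u\|_1\le h,\qquad R(F(u))\le r.$$

For $i=1,\dots,M$, let $u_i^\pm$ be the indicator of the union of those $Q_k$ in the $i$th row of blocks for which $\sigma_k=\pm1$. Let $H_i$ be the indicator of the half of the grid, upper or lower, that misses this row. We have $T(H_i)=1$, $T(u_i^\pm)\le4$ and $\|u_i^\pm\|_1\le1/4$. Thus $H_i+u_i^\pm\in\mathcal S$. Put
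$$G_i=F(H_i+u_i^+)-F(H_i+u_i^-),\qquad d_i=G_i-(u_i^+-u_i^-).$$
Then $R(G_i)\le2r$ and $\|d_i\|_1\le2h$.

In place of (12), take $g=\tau\sum_iG_i$ with $\tau=2h\sqrt m$. Since $Mh=\sqrt2\,h\sqrt m\le1/8$, we have
$$Wg-h\sigma/\sqrt m=\tau\sum_iWd_i,\qquad\|g\|_1\le\tau(1/2+2Mh)\le1/4.\tag{13}$$

The pair $(G_i,d_i)$ depends only on the signs in row $i$, and it changes sign when they are all reversed. For uniform $\sigma$, these pairs are therefore independent and centered. Since $R^2$ is a quadratic form, cross terms vanish in expectation, and
$$ER(g)^2\le4\tau^2Mr^2,\qquad E|Wg-h\sigma/\sqrt m|^2\le4\tau^2Mh^2.$$
Finally, $\tau^2M\le Cn^{3/2}h^5=C\eta^5$. By Markov's inequality, at least nine tenths of the sign vectors are cheap when $\eta$ is small.

*(c)* Use the construction of (b), which is valid up to (13) for any seminorm. The triangle inequality gives
$$R(g)\le2\tau Mr,\qquad|Wg-h\sigma/\sqrt m|\le2\tau Mh.$$
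Now $\tau M\le Cnh^3=C\eta^3$, so every $\sigma$ is cheap for small $\eta$.

*(d)* Take $\varphi_k=1_{Q_k}$ in (12). Then $\|g\|_2\le\tau\le1/8\le\|f^*\|_1-h\le R_h$.

*(e)* For small $\eta$, the power of two $2m\le C\eta^2\sqrt n$ is at most $p$. Take the cells to be $2m$ vertical strips, and take $\varphi_k=1_{Q_k}$. The stacked image $g$ has fewer than $2m$ jumps, so $R(g)\le4m\tau/p\le1/4$.

The variation of any $f$ along a column is at least the difference between its upper and lower averages in that column. Hence $R(f)\ge2\langle2f^*-1,f\rangle$, which gives $R_h\ge1-2h\ge1/4$. Every $\sigma$ is cheap. ∎

### Proof of Theorem 3

We use Assouad's method [21]. Let $m=M^2$ be the smallest power of four with $m\ge n^{1/3}$. Then $m<4n^{1/3}\le p^2$. The rows of a Hadamard matrix of order $m$ give orthonormal, $\pm1$-valued images $e_1,\dots,e_m$ that are constant on blocks. Let $X$ be uniform on these images.

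Put $h=1/m$ and $f_\sigma=h\sum_k\sigma_ke_k$ for $\sigma\in\{-1,1\}^m$. Then
$$\|f_\sigma\|_\infty\le1,\qquad T(f_\sigma)\le4M\|f_\sigma\|_1\le4M\|f_\sigma\|_2=4.$$
So Assumption 2 holds. The log-odds at $e_k$ equal $\sigma_kh$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the corresponding sample laws is
$$(n/m)\,h\tanh(h/2)\le n/(2m^3)\le1/2.$$
Their total variation distance is therefore at most $1/2$. Averaged over uniform $\sigma$, any rule disagrees with the Bayes label at $e_k$ with probability at least $1/4$. Each disagreement adds $\tanh(h/2)/m$ to the excess error. The average excess error is thus at least
$$\tfrac14\tanh(h/2)\ge cn^{-1/3}.$$
The statement about $\mathcal E$ follows from (1) and Jensen's inequality. ∎
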